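# Universality of Kernels Is Undecidable: Rational Kernels on the Line and Sums of Two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is universal exactly when it embeds finite signed measures injectively into its reproducing kernel Hilbert space (RKHS). For several classical families, this characterization has been turned into explicit tests on the kernel. We show that no such test exists in general, even for very simple formulas.

We construct three rational functions $K_0,K_1,K_2$ such that $K_0+tK_1+t^2K_2$ is a strictly positive definite kernel on $\mathbb R$ for every positive integer $t$, and no algorithm decides for which $t$ it is universal or characteristic. The problem is $\Pi^0_2$-complete, and so is strictly harder than the halting problem. Universal members of this family can approximate $1/(1+25x^2)$ more slowly than any prescribed computable rate. We also show that universality of a sum of two Gaussian kernels with polynomial feature maps is $\Pi^0_2$-complete, whereas it is decidable for a single such kernel.

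## 1. Introduction

The guarantees for kernel methods depend on the RKHS being large. Consistency results for classification and regression assume a *universal* kernel, one whose RKHS is dense in a space of continuous functions (Steinwart, 2001; Micchelli et al., 2006). Two-sample tests assume a *characteristic* kernel, one for which

$$\mu\mapsto\int_X k(\cdot,x)\,d\mu(x) \tag{1}$$

is injective on probability measures. Sriperumbudur, Fukumizu and Lanckriet (2010), cited below as SFL, unified the two assumptions. They showed that $c$-, $cc$- and $c_0$-universality each amount to injectivity of (1) on a space of signed measures.

SFL then sought conditions that are easy to check. A radial kernel is universal if and only if it is strictly positive definite (pd). A translation invariant kernel on the torus is universal if and only if each Fourier coefficient is positive. A Taylor kernel is universal if each Taylor coefficient is positive (their Propositions 16 and 14 and Corollary 18). For a general expansion $k(x,y)=\sum_j\phi_j(x)\phi_j(y)$, however, their Proposition 17 still quantifies over all measures, and they note that it can be hard to verify.

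Later work has treated weighted polynomial kernels (Wang and Zhang, 2013), embeddings of distributions (Simon-Gabriel and Schölkopf, 2018), tensor products (Szabó and Sriperumbudur, 2018), compact spaces (Steinwart and Ziegel, 2021), symmetric spaces (Said et al., 2026) and unbounded kernels (Cribeiro-Ramallo et al., 2026). These papers supply criteria and equivalences. We ask how simple a criterion can possibly be. We know of no earlier lower bound for this question.

### 1.1 Contribution 1: Rational kernels in one variable

A rational kernel is a favorable case for an algorithm. It is specified by finitely many integers. By Tarski's theorem, one can decide for each $n$ whether all its $n\times n$ Gram matrices at distinct points are nonsingular.

Nevertheless, Theorem 3 gives a one-parameter family of rational kernels on $\mathbb R$, of bounded degree and all strictly pd, in which universality and the characteristic property are $\Pi^0_2$-complete. This rules out more than a terminating algorithm. It rules out every criterion of the form "each of the following infinitely many decidable tests succeeds", such as positivity of a computable list of rational coefficients or determinants. The definition of universality is itself a $\Pi^0_2$ statement, so the lower bound is exact.

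The same family shows that universality carries no rate of approximation, even for a rational kernel and a fixed rational target (Theorem 5).

### 1.2 Contribution 2: Sums of two Gaussian kernels

Two common ways to build kernels are to compose a Gaussian with a feature map and to add kernels. With a polynomial feature map on a cube, the first operation gives a universal kernel exactly when the map is injective, which is decidable. Theorem 7 shows that one addition makes the problem $\Pi^0_2$-complete. Strict positive definiteness of such sums is only $\Pi^0_1$-complete (Proposition 9). Hence universality cannot be decided even with an oracle for strict positive definiteness.

Our constructions use several known ideas. Coding counter machines by Collatz-type maps is due to Conway (1972), and Kurtz and Simon (2007) proved a generalized Collatz problem $\Pi^0_2$-complete. Berg and Meinardus (1994) expressed the Collatz problem through linear functional equations for power series. Marshall and O'Farrell (1983) connected approximation by a sum of two algebras with ergodic theory. For the simulation of machines by piecewise affine maps, see Koiran et al. (1994) and Blondel et al. (2001). What we add are two mechanisms that make the existence of a *finite* annihilating measure depend on whether an event occurs finitely often, while excluding finitely supported annihilating measures.

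Table 1 summarizes the results. Section 2 fixes notation, and Appendix A contains two supplementary lemmas.

| Class of kernels | Deciding universality | Reference |
|---|---|---|
| One Gaussian with polynomial features | decidable | Theorem 7(a) |
| Rational Fourier kernels on $\mathbb T$ | equivalent to the Skolem problem | Proposition 6(a) |
| Rational Fourier kernels on $\mathbb T^d$, $d\ge9$ | undecidable | Proposition 6(b) |
| Rational kernels on $\mathbb R$ or $[-1,1]$ | $\Pi^0_2$-complete | Theorem 3 |
| Two Gaussians with polynomial features | $\Pi^0_2$-complete | Theorem 7(b) |

*Table 1: Summary of results.*

## 2. Definitions & Notation

We write $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The space $X$ is a Euclidean space, a cube or a torus. $M_b(X)$ is the space of finite signed Borel measures, with total variation norm $\|\mu\|$, and $h_*\mu$ is the image of $\mu$ under a map $h$. The Chebyshev polynomials $T_n$ are defined by $T_n((z+z^{-1})/2)=(z^n+z^{-n})/2$.

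**Universal and characteristic kernels:** Kernels are real, pd, bounded and continuous. Let $\mathcal H$ be the RKHS of $k$. The kernel is

- *$c$-universal* if $X$ is compact and $\mathcal H$ is uniformly dense in $C(X)$;
- *$cc$-universal* if its restriction to each compact set is $c$-universal;
- *$c_0$-universal* if $\mathcal H$ is a uniformly dense subspace of $C_0(X)$.

We write $\|\mu\|_k$ for the $\mathcal H$-norm of the embedding (1), and $\mathcal N(k):=\{\mu\in M_b(X):\|\mu\|_k=0\}$. For probability measures, $\|\mathbb P-\mathbb Q\|_k$ is the maximum mean discrepancy (MMD). If $k(x,y)=\sum_j\phi_j(x)\phi_j(y)$ converges uniformly, then

$$\|\mu\|_k^2=\sum_j\Big(\int\phi_j\,d\mu\Big)^2. \tag{2}$$

The kernel is strictly pd exactly when $\mathcal N(k)$ contains no nonzero finitely supported measure. By the Jordan decomposition, it is characteristic exactly when $\mathcal N(k)$ contains no nonzero measure of total mass zero.

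**Rational kernels:** A kernel is *rational* if it is a quotient of polynomials with rational coefficients whose denominator has no zero on $X\times X$. We use the theorem of Tarski (1951) that first-order statements over $\mathbb R$ about polynomials with rational coefficients are decidable.

**Complexity:** A property of an input $e$ is $\Pi^0_1$ if it has the form $\forall i\,R(e,i)$, and $\Pi^0_2$ if it has the form $\forall i\,\exists j\,R(e,i,j)$. Here $R$ is decidable and $i,j$ range over $\mathbb N$. A property in one of these classes is *complete* if every property in the class reduces to it by a computable map. A $\Pi^0_2$-complete property is not $\Pi^0_1$, and it is undecidable even with an oracle for the halting problem. When the input is a kernel, it is given by its formula and is promised to belong to the stated class.

Let $F_0,F_1,\ldots$ be a standard enumeration of the partial computable functions on $\mathbb N$. The set $\mathrm{Tot}:=\{e:F_e\text{ is everywhere defined}\}$ is $\Pi^0_2$-complete, and $\{e:F_e(1)\text{ is undefined}\}$ is $\Pi^0_1$-complete (Rogers, 1967).

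**Counter machines:** A counter machine has finitely many states, and counters $c_1,\ldots,c_r\in\mathbb N_0$. Each state carries one instruction. An *increment* adds one to a counter and moves to a specified state. A *test* moves to one state if a counter is zero, and otherwise subtracts one from it and moves to a second state. Our machines never stop. On input $e$, the machine starts in a state $q_0$ with counters $(e,0,\ldots,0)$.

## 3. Rational Kernels

Section 3.1 constructs the family of kernels, and Section 3.2 derives the lower bound on approximation. Section 3.3 considers translation invariant kernels.

### 3.1 Main results

We need the following characterization, quoted from SFL (Theorem 6).

**Theorem 1 (SFL).** *If $X$ is compact, $k$ is $c$-universal if and only if $\mathcal N(k)=\{0\}$. If $k(\cdot,x)\in C_0(X)$ for all $x$, then $k$ is $c_0$-universal if and only if $\mathcal N(k)=\{0\}$. Finally, $k$ is $cc$-universal if and only if $\mathcal N(k)$ contains no nonzero compactly supported measure.*

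Both of our main constructions start from the following standard machine.

**Lemma 2.** *There is a counter machine with a distinguished state, the flag, different from $q_0$, such that on input $e$:*

*(a) the flag is visited infinitely often if and only if $e\in\mathrm{Tot}$;*

*(b) the flag is visited at least once if and only if $F_e(1)$ is defined;*

*(c) the $j$th visit, if it occurs, comes after at least $F_e(j)$ steps.*

**Proof.** Counter machines can carry out any algorithm (Minsky, 1967). Take one that, for $j=1,2,\ldots$ in turn, computes $F_e(j)$, counts the result down to zero, and then passes through the flag. ∎

**Theorem 3 (Rational kernels on $\mathbb R$).** *There are $K_0,K_1,K_2\in\mathbb Q(x,y)$ and a $\Pi^0_2$-complete set $U\subset\mathbb N$ with the following properties. For every $t\in\mathbb N$,*

$$k_t:=K_0+tK_1+t^2K_2$$

*is a strictly pd rational kernel on $\mathbb R$ with $k_t(\cdot,x)\in C_0(\mathbb R)$ for all $x$. Moreover:*

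*(a) If $t\in U$, then $k_t$ is $c_0$-universal.*

*(b) If $t\notin U$, there are probability measures $\mathbb P\neq\mathbb Q$ on $[-1,1]$ with $\|\mathbb P-\mathbb Q\|_{k_t}=0$.*

*Thus, in this family, each of the following is equivalent to $t\in U$: $c_0$-universality, $cc$-universality, $c$-universality on $[-1,1]$, and being characteristic on $\mathbb R$ or on $[-1,1]$.*

**Proof.** We choose features that force the Chebyshev moments of any measure in $\mathcal N(k_t)$ to follow a computation.

*Step 1: Conway's coding.* Assign distinct primes $p_i$ to the counters and $\pi_q$ to the states of the machine in Lemma 2. Let $P$ be their product, and let $\ell$ be a further prime. Define $g(n):=\lambda(n)n$ for $n\in\mathbb N$ as follows.

Suppose $n$ is divisible by exactly one state prime $\pi_q$. Carry out the instruction of $q$, reading "$c_i=0$" as "$p_i\nmid n$". If it leads to state $q'$ and changes $c_i$ by $\delta\in\{-1,0,1\}$, put $\lambda(n):=\ell\,p_i^{\delta}\pi_{q'}/\pi_q$. For all other $n$, put $\lambda(n):=\ell$.

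Then $g$ maps $\mathbb N$ to $\mathbb N$, the number $\lambda(n)$ depends only on $n$ modulo $P$, and $\lambda(n)P$ is an integer. We choose $\ell$ so large that

$$g(n)\ge 2n\quad\text{for all }n. \tag{3}$$

Let $B$ be the set of multiples of the prime assigned to the flag. Put

$$O_t:=\{t,g(t),g(g(t)),\ldots\},\qquad U:=\{t:O_t\cap B\text{ is infinite}\}.$$

For $t_e:=\pi_{q_0}p_1^e$, the $s$th iterate is $\ell^s\pi_q\prod_ip_i^{c_i}$, where $(q,c)$ is the configuration after $s$ steps on input $e$. Hence $t_e\in U$ if and only if $e\in\mathrm{Tot}$. Since $U$ is $\Pi^0_2$ by its definition, it is $\Pi^0_2$-complete.

*Step 2: The kernel.* Let $(a_n,b_n):=(1,2)$ for $n\in B$, and $(a_n,b_n):=(2^{-n},2^{-n})$ for $n\notin B$. Define the polynomials

$$\phi_n:=T_n-b_n\sum_{l:\,g(l)=n}\frac{T_l}{a_l},\qquad n\in\mathbb N. \tag{4}$$

On $[-2,2]$ we have $|T_n|\le4^n$. By (3), therefore, $|\phi_n|\le4^n+2\sum_{1\le l\le n/2}8^l\le3\cdot4^n$ on that interval. Put

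$$u(x):=\frac{2(1-4x^2)}{1+4x^2},\qquad \Phi_n(x):=\phi_n(u(x))-\phi_n(-2).$$

The map $u$ sends $\mathbb R$ onto $(-2,2]$ and identifies only $x$ with $-x$. It tends to $-2$ at infinity, and $u^{-1}([-1,1])\subset[-1,1]$. Define

$$k_t(x,y):=\sum_{n\ge1}\frac{(n-t)^2}{64^n}\Phi_n(x)\Phi_n(y)+\sum_{n\ge0}\frac1{8^n}\,\frac{x\,u(x)^n}{1+x^2}\,\frac{y\,u(y)^n}{1+y^2}. \tag{5}$$

Both series converge uniformly, and all features lie in $C_0(\mathbb R)$. So $k_t$ is a bounded continuous kernel whose sections vanish at infinity. It is a quadratic polynomial in $t$.

*Step 3: Rationality.* The second series in (5) is geometric, with ratio $u(x)u(y)/8$ of modulus at most $1/2$.

For the first series, let $L$ be a common multiple of the finitely many integers $\lambda(n)P$. Fix a residue class $n=Lj+n_0$, where $1\le n_0\le L$ and $j\ge0$. On this class the preimages of $n$ under $g$ are the numbers $n/\lambda$, with $\lambda$ in a fixed finite set, and each $L/\lambda$ is an integer at most $L/2$. So $\phi_{Lj+n_0}$ is a fixed rational linear combination of terms

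$$\alpha^jT_{\beta j+\gamma},\qquad \alpha\in\mathbb Q_{>0},\quad\beta,\gamma\in\mathbb N,\quad\alpha4^\beta\le4^L.$$

Since $64^{-L}\cdot4^L\cdot4^L<1$, Lemma 10 (Appendix A) applies with $R=4$. It shows that $\sum_n n^i64^{-n}\phi_n(v)\phi_n(v')$ is rational for $i=0,1,2$, with denominator nonzero on $[-2,2]^2$. Substituting $u(x)$ or $-2$ for $v$, and $u(y)$ or $-2$ for $v'$, gives $K_0,K_1,K_2$.

*Step 4: The null space.* By (2), $\mu\in\mathcal N(k_t)$ if and only if $\mu$ annihilates every feature that has a nonzero coefficient in (5). By the Weierstrass theorem, annihilating the features of the second series means that $u_*\big(\frac{x}{1+x^2}\mu\big)=0$. This holds exactly when $\mu$ is even.

The map

$$\mu\mapsto\nu:=u_*\mu-\mu(\mathbb R)\delta_{-2} \tag{6}$$

is a bijection from the even measures in $M_b(\mathbb R)$ onto the measures of total mass zero on $[-2,2]$. It satisfies $\int\Phi_n\,d\mu=\int\phi_n\,d\nu$. The moments $m_n:=\int T_n\,d\nu$ determine $\nu$, and $m_0=0$. The remaining conditions for $\mu\in\mathcal N(k_t)$ are

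$$m_n=b_n\sum_{l:\,g(l)=n}\frac{m_l}{a_l}\qquad\text{for all }n\in\mathbb N\setminus\{t\}. \tag{7}$$

By (3) this system is triangular, with $m_t$ as its only free variable. Let $J(n)$ be the number of elements of $O_t\cap B$ in $(t,n]$. Direct substitution shows that the solutions of (7) are the multiples of

$$m^*_n:=\begin{cases}2^{J(n)}a_n,&n\in O_t,\\0,&n\notin O_t.\end{cases} \tag{8}$$

By (3), we also have $2^{J(n)}\le n$.

*Step 5: Proof of (b).* If $t\notin U$, then $J$ is bounded and $\sum_nm_n^*<\infty$. The measure

$$d\nu(v):=\frac2\pi\sum_{n\ge1}m_n^*T_n(v)\,\frac{dv}{\sqrt{1-v^2}},\qquad -1<v<1, \tag{9}$$

has mass zero and moments $m_n^*$. The even measure $\mu$ corresponding to it under (6) therefore spans $\mathcal N(k_t)$. It is nonzero, has no atoms, has mass zero, and is supported in $[-1,1]$. Normalizing $\mu^+$ and $\mu^-$ gives $\mathbb P$ and $\mathbb Q$. As $\mu$ has no atoms, $k_t$ is strictly pd.

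*Step 6: Proof of (a).* Let $t\in U$. Then $m^*$ is unbounded, and $0\le m_n^*\le n$. Suppose a measure $\nu$ of mass zero on $[-2,2]$ has these moments.

Let $f=\sum_nf_nT_n$ be a polynomial. Three integrations by parts in the Fourier coefficients of $f(\cos\vartheta)$ give $|f_n|\le Cn^{-3}\|f\|_{C^3[-1,1]}$ for $n\geq1$. Hence

$$\Big|\int f\,d\nu\Big|\le\sum_{n\ge1}n|f_n|\le C'\|f\|_{C^3[-1,1]}.$$

Polynomials are dense in $C^3[-2,2]$, so $\nu$ annihilates every $C^3$ function that vanishes on $[-1,1]$. Thus $\nu$ is supported in $[-1,1]$. This gives $|m_n^*|\le\|\nu\|$ for all $n$, a contradiction. Therefore $\mathcal N(k_t)=\{0\}$, so $k_t$ is strictly pd and, by Theorem 1, $c_0$-universal.

The final assertion follows from (a), (b) and Theorem 1. ∎

**Remark 4.** (a) By Lemma 11, $c$-, $cc$- and $c_0$-universality are $\Pi^0_2$ on the whole class of rational kernels in one variable. So they are $\Pi^0_2$-complete on that class.

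(b) The degree in $t$ is minimal. If $K_0+tK_1$ is pd for all $t\in\mathbb N$, then $\|\mu\|^2_{K_0+tK_1}$ is a nonnegative affine function of $t$. The null space is then the same for all $t\ge2$.

(c) Neither $U$ nor its complement is computably enumerable. Hence any sound, computably axiomatized theory fails to prove the universality of some universal $k_t$, and fails to refute it for some non-universal $k_t$.

The degrees of the $K_i$ depend on the machine and are large. The difficulty is already visible in a small kernel, modeled on the equations of Berg and Meinardus (1994).

**Example 1.** Let $C(n)=n/2$ for even $n$ and $C(n)=(3n+1)/2$ for odd $n$. Put $\chi_n:=2^nT_n-2^{C(n)}T_{C(n)}$ and

$$k(x,y):=1+xy+\sum_{n\ge1}16^{-n}\chi_n(x)\chi_n(y),\qquad x,y\in[-1,1].$$

This kernel is rational, by Lemma 10 with $R=1$. *It is $c$-universal if and only if the Collatz conjecture is true.*

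Indeed, a measure with Chebyshev moments $m_n$ lies in $\mathcal N(k)$ exactly when $m_0=m_1=0$ and $2^nm_n$ is constant along the orbits of $C$. If every orbit reaches $1$, all moments vanish. Otherwise, let $E$ be the set of counterexamples. Then (9), with $2^{-n}\mathbf 1_E(n)$ in place of $m_n^*$, is a nonzero element of $\mathcal N(k)$.

### 3.2 Rates of approximation

For a learning guarantee, one needs to know how large an RKHS norm is required to reach a given accuracy. An arbitrary kernel can make this norm huge by having tiny coefficients in its expansion. One might expect a rational kernel of bounded degree to obey some general estimate. The next result shows that it does not. Let $f^\star(x):=1/(1+25x^2)$.

**Theorem 5 (Arbitrarily slow approximation).** *For every computable $F:\mathbb N\to\mathbb N$ there is $t$ such that $k_t$ is $c_0$-universal and, for all sufficiently large $i$:*

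*(a) every $f$ in the RKHS of $k_t$ with $\sup_{[-1,1]}|f-f^\star|\le1/i$ has $\|f\|_{\mathcal H}\ge F(i)$;*

*(b) there are probability measures $\mathbb P,\mathbb Q$ on $[-1,1]$ with*

$$\int f^\star d\mathbb P-\int f^\star d\mathbb Q\ge\frac1i\qquad\text{and}\qquad\|\mathbb P-\mathbb Q\|_{k_t}\le\frac1{F(i)}.$$

*Conversely, for each $c$-universal rational kernel on $[-1,1]$, the norm needed to approximate $f^\star$ within $1/i$ is bounded by a computable function of $i$.*

**Proof.** Choose $e$ with $F_e(j)=j\max_{i\le4^j}F(i)$, and let $t=t_e\in U$. Let $N_1<N_2<\cdots$ be the elements of $O_t\cap B$. Then $t<N_1$. By (3) and Lemma 2(c), $N_j\ge\max\{2^j,F_e(j)\}$.

Let $\nu_j$ be the measure (9) with the sum restricted to $n<N_j$, and let $\mu_j$ be the corresponding even measure. It has mass zero and is supported in $[-1,1]$. By (8),

$$\|\mu_j\|\le2\sum_{n<N_j}m_n^*\le2\Big(\sum_{n\ge1}n2^{-n}+\sum_{l=1}^{j-1}2^l\Big)=2^{j+1}.$$

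The truncated sequence violates (7) only at $n=N_j$, where $\int\phi_n\,d\nu_j=-2^j$. So (2) gives

$$\|\mu_j\|_{k_t}=(N_j-t)\,8^{-N_j}\,2^j\le N_j^2\,8^{-N_j}\le 1/N_j.$$

Next, with $v_0:=58/21$,

$$f^\star(x)=-\frac4{21}+\frac{400}{441}\cdot\frac1{v_0-u(x)}.$$

For $|v|\le1$ we have $(v_0-v)^{-1}=(v_0^2-1)^{-1/2}\big(1+2\sum_{n\ge1}\varrho^nT_n(v)\big)$, where $\varrho=v_0-\sqrt{v_0^2-1}\in(0,1)$. All these coefficients are positive, and all $m_n^*$ are nonnegative. Keeping only the term $n=t$ gives $\int f^\star d\mu_j\ge c$, with $c>0$ independent of $j$.

Given $i$, take $j=\lceil\log_4i\rceil$. Then $2^j\le2\sqrt i$ and $N_j\ge jF(i)$.

*(a)* For $f$ as in the statement,

$$c\le\int(f^\star-f)\,d\mu_j+\int f\,d\mu_j\le\frac4{\sqrt i}+\frac{\|f\|_{\mathcal H}}{jF(i)}.$$

For large $i$ this yields $\|f\|_{\mathcal H}\ge cjF(i)/2\ge F(i)$.

*(b)* Let $A:=\mu_j^+(\mathbb R)=\mu_j^-(\mathbb R)$. Since $0\le f^\star\le1$, we have $c\le A\le2^j$. For $\mathbb P=\mu_j^+/A$ and $\mathbb Q=\mu_j^-/A$, the difference of expectations is at least $c/(2\sqrt i)$, and the MMD is at most $1/(cjF(i))$. This suffices for large $i$.

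For the converse, enumerate the sums $\sum_lc_lk(\cdot,x_l)$ with rational $c_l,x_l$ until one is within $1/i$ of $f^\star$. Each test is decidable by Tarski's theorem, and the search ends by universality. The squared norm of the sum found is the rational number $\sum_{l,l'}c_lc_{l'}k(x_l,x_{l'})$. ∎

The MMD of a continuous $c_0$-universal kernel metrizes weak convergence (see Simon-Gabriel et al., 2023). By Theorem 5(b), even for a rational kernel, the MMD needed to fix the expectation of $f^\star$ within $1/i$ can be as small as the reciprocal of Ackermann's function of $i$.

### 3.3 Translation invariant kernels

Let $k(x,y)=\psi(x-y)$ on $\mathbb T^d$, with Fourier coefficients $A_\psi(n)\ge0$. SFL (Proposition 14) showed that $k$ is $c$-universal if and only if $A_\psi(n)>0$ for all $n\in\mathbb Z^d$. Call $k$ a *rational Fourier kernel* if $\psi$ is a quotient of trigonometric polynomials with rational coefficients and nonvanishing denominator.

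Even this criterion can be hard to apply. The following observation transfers familiar facts about zero coefficients of rational series (see Salomaa and Soittola, 1978). Recall that the *Skolem problem* asks whether a given integer linear recurrence sequence has a zero term.

**Proposition 6 (Fourier kernels).** *For rational Fourier kernels on $\mathbb T^d$, deciding $c$-universality is*

*(a) Turing equivalent to the Skolem problem if $d=1$;*

*(b) impossible if $d\ge9$.*

**Proof.** *(a)* Given a recurrence sequence $(s_n)_{n\ge0}$, the sequence $(s_n^2)$ also satisfies a computable linear recurrence. Compute a rational $\varrho>0$ such that the rational function $G(z)=\sum_{n\ge0}\varrho^ns_n^2z^n$ has no pole in $|z|\le1$. Then $\psi(x)=G(e^{ix})+G(e^{-ix})-s_0^2$ has coefficients $\varrho^{|n|}s_{|n|}^2$. It is $c$-universal exactly when no $s_n$ vanishes.

Conversely, expand a given $\psi$ in partial fractions in $z=e^{ix}$. Its coefficients are even in $n$ and algebraic. From a computable index on, they form a linear recurrence sequence over a number field, which we may take to be Galois over $\mathbb Q$. The product of the Galois conjugates of this sequence is a rational recurrence sequence with the same zeros. Multiplying by a geometric sequence makes it integral. The finitely many earlier coefficients can be tested directly.

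*(b)* By Matiyasevich's nine unknowns theorem (Jones, 1982), it is undecidable whether a polynomial $D\in\mathbb Z[n_1,\ldots,n_9]$ has a zero in $\mathbb N_0^9$. Take

$$A_\psi(n)=2^{-|n_1|-\cdots-|n_d|}\,D(|n_1|,\ldots,|n_9|)^2.$$

Then $\psi$ is a linear combination of products of the series $\sum_{n\in\mathbb Z}|n|^l2^{-|n|}e^{inx_j}$, each of which is rational in $\cos x_j$. It is $c$-universal exactly when $D$ has no such zero. ∎

The lower bounds carry over to $\mathbb R^d$. Multiply $\psi$ by $\prod_j\frac{\sin(x_j/2)}{x_j/2}$. The product lies in $C_0(\mathbb R^d)$, and its spectral density equals $A_\psi(n)$ on the unit cube centered at $n$. By SFL (Proposition 11(a)), it is $c_0$-universal exactly when this density has full support, that is, when every $A_\psi(n)$ is positive.

## 4. Sums of Two Gaussian Kernels

The features in (4) were designed for the purpose. We now show that the same complexity arises from standard operations on the Gaussian kernel. For a polynomial map $h:[0,1]^d\to\mathbb R^{d'}$ with rational coefficients, let

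$$G_h(x,y):=\exp\big(-\|h(x)-h(y)\|_2^2\big).$$

The Gaussian kernel is $c_0$-universal (SFL, Example 1). So Theorem 1 gives

$$\mathcal N(G_h)=\{\mu:h_*\mu=0\},\qquad\mathcal N(G_{h_1}+G_{h_2})=\mathcal N(G_{h_1})\cap\mathcal N(G_{h_2}). \tag{10}$$

All these measures have mass zero. For such kernels, being characteristic is therefore the same as being $c$-universal.

### 4.1 Main results

**Theorem 7 (One Gaussian versus two).**

*(a) It is decidable whether $G_h$ is $c$-universal on $[0,1]^d$.*

*(b) There are $d\in\mathbb N$ and two polynomial maps $h_1,h_2$ on $[0,1]^d$, with coefficients in $\mathbb Q[\theta]$, such that the following holds. For $\theta=2^{-e}$, $e\in\mathbb N_0$, the kernel $G_{h_1}+G_{h_2}$ is always strictly pd, and it is $c$-universal if and only if $e\in\mathrm{Tot}$. In particular, $c$-universality of such sums is $\Pi^0_2$-complete.*

We will identify the null space in (10) with the invariant measures of a map $\tau$. Decaying weights as in (8) are no longer available, because image measures conserve mass. Instead, $\tau$ restarts the machine repeatedly. A binary counter makes the runs unbounded in length but bounded on average.

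Represent the states of the machine in Lemma 2, and one extra state $\uparrow$, by distinct rationals in $[0,1]$. Let $V$ be the set of points

$$v=(q,p,s,y,z_1,\ldots,z_r),$$

where $q$ is one of these states and all other coordinates lie in $[0,1]$. A counter value $c_i$ is represented by $z_i=2^{-c_i}$. Thus an increment halves $z_i$. A test takes the zero branch if $z_i=1$, takes the other branch and doubles $z_i$ if $z_i\le1/2$, and is undefined otherwise.

Define a partial map $\tau$ on $V$ by the following rules. Coordinates that are not mentioned stay fixed.

- **(R1)** If $q\ne\,\uparrow$ and $y\ge2/3$, execute the instruction of $q$, replace $y$ by $3y-2$, and halve $s$. When $q$ is the flag, this rule also requires $s\ge p$.
- **(R2)** If $q\neq\,\uparrow$ and $y\le1/3$, replace $y$ by $y+2/3$ and $q$ by $\uparrow$.
- **(R3)** If $q=\,\uparrow$ and $s\le1/2$, replace $y$ by $y/3$ and double $s$.
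- **(R4)** If $q=\,\uparrow$ and $s=1$, replace $q$ by $q_0$ and $z$ by $(\theta,1,\ldots,1)$.

Let $V^+:=\{v\in V:ps>0\}$, and let $D\subset V^+$ be the set of its points where $\tau$ is defined. Then $\tau(D)\subset V^+$. Each rule changes $q$ or $s$, so $\tau$ has no fixed point in $D$. A measure $\alpha$ concentrated on $D$ is *invariant* if $\tau_*\alpha=\alpha$.

**Lemma 8.** *Let $\theta=2^{-e}$. Then $\tau$ has no periodic point in $D$. It has an invariant probability measure on $D$ if and only if $e\notin\mathrm{Tot}$.*

**Proof.** Call $(q_0,p,1,y,\theta,1,\ldots,1)$ a *start point*. A *round*, which leads from one start point to the next, consists of $L\geq0$ applications of (R1), then (R2), then $L$ applications of (R3), and then (R4). It executes steps $0,\ldots,L-1$ of the machine on input $e$, and step $i$ is executed with $s=2^{-i}$.

Suppose $y=\sum_{i\ge1}2\omega_i3^{-i}$, with $\omega\in\{0,1\}^{\mathbb N}$, lies in the Cantor set. Then $L$ is the number of initial ones of $\omega$, and the round changes $1^L0\,\omega'$ into $0^L1\,\omega'$. In other words, it adds one to the $2$-adic integer $\omega$.

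If $y$ is outside the Cantor set, then $y=\sum_{i\le l}2\omega_i3^{-i}+3^{-l}y'$ for some $l\ge0$ and $y'\in(1/3,2/3)$. Each round adds one to the $l$-bit number $\omega_1\ldots\omega_l$. Once all its bits are ones, the next round cannot be completed. So the orbit of such a start point terminates.

Now let $v\in D$ be recurrent, meaning that its orbit is defined forever and returns infinitely often to every neighborhood of $v$. Then $s$ does not tend to zero along the orbit, so (R1) cannot be the only rule applied from some time on. Since $s>0$, each string of applications of (R3) is finite. Hence the orbit passes through infinitely many start points.

By the above, these start points carry $\omega,\omega+1,\omega+2,\ldots$ for some $2$-adic integer $\omega$. These are distinct, so $v$ is not periodic. Among any $2^l$ consecutive ones, one begins with $1^l$, so the values of $L$ are unbounded. Every step $i$ at which the machine is in the flag state is therefore executed in some round, which requires $2^{-i}\ge p>0$. Thus there are finitely many such steps, and $e\notin\mathrm{Tot}$.

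Periodic points are recurrent, so there are none. If an invariant probability measure exists, Poincaré's recurrence theorem gives a recurrent point, so $e\notin\mathrm{Tot}$.

Conversely, let $e\notin\mathrm{Tot}$. Fix $p\in(0,1]$ with $p\le2^{-i}$ for each of the finitely many flag steps $i$. Let $v(\omega)$ be the start point with this $p$ and with digits $\omega$. Its round is completed for every $\omega\ne111\ldots$. With $d\omega$ the fair coin measure, put

$$\alpha:=\int\sum_{i=0}^{2L(\omega)+1}\delta_{\tau^iv(\omega)}\,d\omega.$$

Since $\int L\,d\omega=1$, this measure has mass $4$. The coin measure is the Haar measure of the $2$-adic integers, so

$$\tau_*\alpha-\alpha=\int\big(\delta_{v(\omega+1)}-\delta_{v(\omega)}\big)\,d\omega=0.$$

Thus $\alpha/4$ is an invariant probability measure. ∎

**Proof of Theorem 7.** *(a)* By (10), $G_h$ is $c$-universal if and only if $h$ is injective on the cube. This is decidable by Tarski's theorem.

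*(b) Step 1: Invariant measures and marginals.* Define $\Psi(v):=ps\,(1,v)\in W:=[0,1]^{r+5}$. This map is a homeomorphism from $V^+$ onto its image. Let

$$S:=\{(\Psi v,\Psi\tau v):v\in D\}\ \cup\ \{(w,w):w\in W\}.$$

The two parts are disjoint, since $\tau$ has no fixed point in $D$. So a finite signed measure on $S$ is given by a unique pair: a measure $\alpha$ on $D$ and a measure $\beta$ on $W$. Its two marginals are

$$\Psi_*\alpha+\beta\qquad\text{and}\qquad\Psi_*\tau_*\alpha+\beta.$$

Both vanish exactly when $\tau_*\alpha=\alpha$ and $\beta=-\Psi_*\alpha$. If $\alpha$ is invariant, then $\tau_*|\alpha|\ge|\alpha|$ and the masses agree, so $|\alpha|$ is invariant too. We conclude:

- $S$ carries a nonzero measure with zero marginals if and only if $\tau$ has an invariant probability measure on $D$;
- $S$ carries a finitely supported such measure if and only if $\tau$ has a periodic point in $D$.

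*Step 2: Polynomial inequalities for $S$.* The graph of $\tau$ is a finite union of polytopes in the variables $(v,v')$. Each is defined by non-strict affine inequalities with coefficients in $\mathbb Q[\theta]$, among which we include $0\le v,v'\le1$. On each polytope, $p's'=\lambda ps$ for a constant $\lambda\in\{\frac12,1,2\}$.

Use the coordinates $w=(\sigma,\sigma v)$ and $w'=(\sigma',\sigma'v')$ on $W\times W$. Impose the polynomial equations $\sigma'=\lambda\sigma$ and $\sigma^3=(\sigma p)(\sigma s)$. Multiply each inequality of the polytope by $\sigma=\sigma'/\lambda$, which makes it linear in $(w,w')$. The solutions with $\sigma>0$ are exactly the pairs $(\Psi v,\Psi\tau v)$, $v\in D$, coming from this polytope. The only solution with $\sigma=0$ is $(0,0)$, which lies on the diagonal. Writing each equation as two inequalities, we obtain

$$S=\bigcup_i\,\{(w,w')\in W\times W:f_j(w,w')\ge0\text{ for all }j\in I_i\},$$

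with finitely many polynomials $f_j$ having coefficients in $\mathbb Q[\theta]$. Rescale them so that $|f_j|\le1$ on $W\times W$ for all $\theta\in[0,1]$.

*Step 3: The feature maps.* Let $x=(w,w',(\xi_j,\eta_j)_j)$ range over a unit cube $[0,1]^d$, and put

$$\rho(x):=\sum_j\Big[\big(f_j(w,w')-\xi_j+\eta_j\big)^2+\xi_j\eta_j\Big]+\prod_i\sum_{j\in I_i}\eta_j.$$

Every term is nonnegative on the cube. The first sum vanishes exactly when $\xi_j$ and $\eta_j$ are the positive and negative parts of $f_j(w,w')$. In that case the product vanishes exactly when $(w,w')\in S$. Hence the compact set $Z:=\{\rho=0\}$ projects homeomorphically onto $S$. Define

$$h_1(x):=\big(w,\ \rho(x),\ \rho(x)x\big),\qquad h_2(x):=\big(w',\ \rho(x),\ \rho(x)x\big).$$

The map $h_1$ is a homeomorphism from the complement of $Z$ onto a set disjoint from $h_1(Z)$. So $(h_1)_*\mu=0$ forces $\mu$ to be concentrated on $Z$. On $Z$, the maps $h_1,h_2$ are the two coordinate projections of $S$, padded with zeros. By (10), $\mathcal N(G_{h_1}+G_{h_2})$ is thus identified with the measures on $S$ that have zero marginals.

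Step 1 and Lemma 8 now show that the kernel is strictly pd, and that it is $c$-universal exactly when $e\in\mathrm{Tot}$. The matching upper bound is Lemma 11. ∎

The construction uses the Gaussian only through (10). The lower bound therefore holds equally for Laplacian, Matérn or inverse multiquadric base kernels.

### 4.2 Universal kernels vs. strictly pd kernels

SFL (Remark 9) point out that their criterion resembles strict positive definiteness without being equivalent to it. For sums of two Gaussians, the two properties differ by exactly one level of complexity.

**Proposition 9.** *Strict positive definiteness of $G_{h_1}+G_{h_2}$ on a cube is $\Pi^0_1$-complete.*

**Proof.** By (10), the kernel fails to be strictly pd exactly when, for some $n$, there are $n$ distinct points and coefficients, not all zero, that sum to zero over each fiber of $h_1$ and of $h_2$. For fixed $n$ this is a first-order statement over $\mathbb R$, hence decidable. So the property is $\Pi^0_1$.

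For hardness, modify $\tau$. Fix $p=1$ and delete the coordinate $y$. Apply (R1) when $q$ is a machine state other than the flag, and apply (R2) when $q$ is the flag. There is still no fixed point in $D$.

A periodic orbit in $D$ cannot use only (R1) or only (R3). It must therefore pass through the start point and then reach the flag. Conversely, if the machine reaches the flag, the start point is periodic. Steps 1–3 above apply to the modified map. By Lemma 2(b), the resulting kernel is strictly pd exactly when $F_e(1)$ is undefined. ∎

## 5. Conclusions & Discussion

We have determined the complexity of universality for two classes of explicit kernels: rational kernels in one variable, and sums of two Gaussians with polynomial features. In both classes it is $\Pi^0_2$-complete, even when the degree is bounded and the kernel is known to be strictly pd. The measure embedding characterization of SFL therefore cannot be replaced, on these classes, by an algorithm or by an infinite list of decidable tests. Checkable criteria must use further structure, as the criterion for radial kernels does. For rational kernels, universality guarantees some computable rate of approximation, but no particular one.

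We have not optimized the degree in Theorem 3 or the dimension in Theorem 7, and it would be useful to know the smallest values at which undecidability appears. For rational Fourier kernels on $\mathbb T^d$ with $2\le d\le8$, our arguments do not settle decidability.

## Appendix A. Supplementary Results

**Lemma 10.** *Let $R\ge1$ and $I:=\{v\in\mathbb R:|v|\le(R+R^{-1})/2\}$. Let $i,\beta,\beta',\gamma,\gamma'\in\mathbb N_0$, and let $\alpha\in\mathbb Q$ satisfy $|\alpha|R^{\beta+\beta'}<1$. Then*

$$\sum_{j\ge0}j^i\alpha^j\,T_{\beta j+\gamma}(v)\,T_{\beta'j+\gamma'}(v')$$

*converges uniformly on $I^2$ to a quotient of polynomials in $\mathbb Q[v,v']$ whose denominator has no zero on $I^2$.*

**Proof.** Write $v=(z+z^{-1})/2$ and $v'=(w+w^{-1})/2$, with $R^{-1}\le|z|,|w|\le R$. The $j$th term $c_j\in\mathbb Q[v,v']$ is a linear combination of the four sequences $j^i(\alpha z^{\pm\beta}w^{\pm\beta'})^j$, with bounded coefficients independent of $j$. This gives uniform convergence. The product

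$$Q(\zeta):=\prod_{\pm,\pm}\big(1-\zeta\alpha z^{\pm\beta}w^{\pm\beta'}\big)^{i+1}$$

is invariant under $z\mapsto z^{-1}$ and under $w\mapsto w^{-1}$, so it lies in $\mathbb Q[v,v',\zeta]$. The series $Q(\zeta)\sum_jc_j\zeta^j$ is a polynomial in $\zeta$ of degree less than $4(i+1)$, with coefficients in $\mathbb Q[v,v']$. Set $\zeta=1$ and note that $Q(1)\ne0$ on $I^2$. ∎

**Lemma 11.** *For rational kernels on $[-1,1]$ and for kernels $G_{h_1}+G_{h_2}$ on a cube, $c$-universality is $\Pi^0_2$. For rational kernels on $\mathbb R$, $cc$- and $c_0$-universality are $\Pi^0_2$.*

**Proof.** The sums $\sum_lc_lk(\cdot,x_l)$ with rational $c_l,x_l$ are dense in $\mathcal H$, and convergence in $\mathcal H$ implies uniform convergence. So $c$-universality says that, for every monomial $f$ and every $i$, one of these sums is at uniform distance less than $1/i$ from $f$.

When this strict inequality holds, it has a finite certificate, obtained from evaluation on a grid and a computable Lipschitz bound. The whole statement is therefore $\Pi^0_2$. For $cc$-universality, quantify also over the intervals $[-n,n]$.

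For $c_0$-universality, use the targets $x^a/(1+x^2)^b$ with integers $0\le a<2b$. Their span is dense in $C_0(\mathbb R)$ by the Stone–Weierstrass theorem. The uniform inequalities on $\mathbb R$, and the condition that all sections of $k$ vanish at infinity, are decidable by Tarski's theorem. ∎
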